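# Beyond the calmness modulus: sharp smoothed rates of first-order primal-dual algorithms for saddle point problems

Claude

*Autonomous unpublished manuscript*

**Abstract** The Condat-Vu, PDFP and AFBA methods are known to converge linearly under a calmness condition, with an iteration bound quadratic in the calmness modulus. We determine their speed without this assumption, when the linear terms of the problem carry Gaussian noise of standard deviation $\rho$. Consider any finite-dimensional convex-concave problem with bilinear coupling whose domain is bounded and has Gaussian width $\omega$. Use the usual constant stepsizes, and put $\Lambda=\chi(1+\beta^2\omega/\rho)$, where $\beta$ and $\chi$ measure the size and conditioning of the stepsize metric. We prove that the convergence is eventually Q-linear with ratio $\sqrt{1-1/\Gamma}$, where $\mathbb E\Gamma=O(\Lambda^2)$. From every starting point, the distance to the solution is halved every $N$ iterations, where $\mathbb P(N>t)=O(\Lambda^2/t)$. From starting points in the domain, the expected number of iterations to reach KKT residual $\varepsilon$ is $O(\Lambda^2\log(1/\varepsilon))$ as $\varepsilon\to0$. The dependence on $\omega/\rho$, $t$ and $\varepsilon$ is optimal in the worst case. These bounds do not follow from estimating the calmness modulus, whose square can have infinite mean.

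**Keywords** First-order primal-dual algorithm · Saddle point problem · Linear convergence rate · Smoothed analysis · Gaussian width

## 1 Introduction

We are concerned with the speed at which three standard primal-dual methods solve

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y):=f(x)+h(x)+\langle Kx,y\rangle-g(y).\tag{1.1}$$

Here $\mathcal X$ and $\mathcal Y$ are Euclidean spaces, $K$ is linear with norm $L$, the functions $f$ and $g$ are proper, closed and convex, and $h$ is convex with an $L_h$-Lipschitz gradient. Maximizing over $y$ gives the composite problem $\min_x f(x)+h(x)+g^*(Kx)$.

Each of the three methods begins an iteration with

$$\bar x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^*y^k-\tau\nabla h(x^k)\big).$$

The Condat-Vu method [7,23], which contains Chambolle-Pock [5], continues with

$$\text{(I)}\qquad y^{k+1}=\operatorname{prox}_{\sigma g}\big(y^k+\sigma K(2\bar x^{k+1}-x^k)\big),\qquad x^{k+1}=\bar x^{k+1}.$$

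PDFP [6] and AFBA [17] both set $y^{k+1}=\operatorname{prox}_{\sigma g}(y^k+\sigma K\bar x^{k+1})$ and then take, respectively,

$$\text{(II)}\qquad x^{k+1}=\operatorname{prox}_{\tau f}\big(x^k-\tau K^*y^{k+1}-\tau\nabla h(x^k)\big),$$

$$\text{(III)}\qquad x^{k+1}=\bar x^{k+1}-\tau K^*(y^{k+1}-y^k).$$

The work closest to ours is that of Jiang, Wu, Cai and Zhang [14]. Their Theorem 2 shows that all three methods converge Q-linearly if the inverse of the KKT mapping is calm at the limit point. The ratio has the form $1-\Theta(\theta^{-2})$ for a large calmness modulus $\theta$, and the theorem does not estimate $\theta$. Later work enlarged the stepsizes [18], used an error bound for a smoothed gap [12], and verified local linear convergence for conic programs under strict complementarity [9,15]. For linear programs, restarting the method reduces the quadratic dependence on the condition number to a linear one [3].

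Some hypothesis is needed for a linear rate, but the bad instances are rare. Consider the tilted problems

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \mathcal L(x,y)-\langle p,x\rangle+\langle q,y\rangle,\qquad w=(p,q).\tag{1.2}$$

When the domain is bounded, Mignot's theorem [19] gives calmness for almost every $w$; see also Rockafellar [20] on the typically linear rate of the proximal point algorithm. This qualitative fact gives no iteration count. Smoothed analysis [21] asks for such a count when the perturbation is Gaussian. Anagnostides and Sandholm [2] obtained high-probability polynomial bounds for several gradient methods on perturbed matrix games. Xiong [25] obtained such bounds for restarted PDHG on random linear programs. Cortild and Cartis [8] study the expected complexity of gradient-type methods on perturbed minimization problems. Random tilts also appear in [4,13,16].

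We treat (1.2) with $w\sim\mathcal N(0,\rho^2I)$, for arbitrary $f,g,h,K$ with $\operatorname{dom}f\times\operatorname{dom}g$ bounded. The algorithms are unmodified and the stepsize conditions are those of [14]. With $\Lambda$ as in the abstract, the results are as follows.

**(i)** For almost every $w$, we improve the local Q-linear ratio of [14]. If $S$ is the derivative of the solution with respect to $w$, the symmetric part of $S$ enters our bound to the first power, and only the skew part is squared. The resulting inverse gap has mean $O(\Lambda^2)$, whereas that of [14] can have infinite mean.

**(ii)** With probability at least $1-\nu$, the distance to the solution is halved every $O(\Lambda^2/\nu)$ iterations, from every starting point and from the first iteration on. In the worst case, a bound quadratic in $\theta$ cannot be better than order $\nu^{-2}$.

**(iii)** From starting points in the domain, the expected number of iterations to reach KKT residual $\varepsilon$ is $O(\Lambda^2\log(1/\varepsilon))$.

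**(iv)** A family of rank-one bilinear games attains all three bounds up to absolute constants, in every even dimension.

These are statements about perturbed instances. They assert nothing about one prescribed value of $w$.

Section 2 collects the tools and Section 3 proves the main theorem. Section 4 applies it to three models, Section 5 gives the lower bounds, and Section 6 concludes.

## 2 Preliminary

### 2.1 Basic concepts and optimality conditions

Write $u=(x,y)\in\mathcal U:=\mathcal X\times\mathcal Y$ and $d=\dim\mathcal U$. For a matrix $S$, let $\operatorname{sym}S=(S+S^*)/2$ and $\operatorname{skw}S=(S-S^*)/2$. We write $\|S\|$ for the operator norm and $\|S\|_F$ for the Frobenius norm. The indicator function of a set $\mathcal K$ is $\delta_{\mathcal K}$. The letter $C$ denotes absolute constants, which may change from line to line.

Problem (1.2) is (1.1) with $f_w=f-\langle p,\cdot\rangle$ and $g_w=g-\langle q,\cdot\rangle$ in place of $f$ and $g$. Its saddle points are the solutions of $w\in T(u)$, where

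$$T(u):=\big(\partial f(x)+\nabla h(x)+K^*y,\ \partial g(y)-Kx\big)$$

is maximal monotone. We call $\operatorname{dist}(w,T(u))$ the KKT residual of $u$.

**Assumption 1** The data are as described after (1.1), and $\operatorname{dom}f\times\operatorname{dom}g$ is contained in a compact convex set $\mathcal C$.

Throughout, $\zeta$ and $\xi$ are independent standard Gaussian vectors in $\mathcal U$. Put

$$D:=\operatorname{diam}\mathcal C,\qquad \omega:=\mathbb E\max_{u\in\mathcal C}\langle\zeta,u\rangle,\qquad W:=\max_{u,u'\in\mathcal C}\langle\zeta,u-u'\rangle .$$

Then $\mathbb EW=2\omega$. Comparing $\mathcal C$ with a segment of length $D$ gives $D\le\sqrt{2\pi}\,\omega$.

Under Assumption 1, $T$ has bounded domain and is therefore surjective. Thus $T^{-1}$ is everywhere nonempty, with values in $\mathcal C$.

**Definition 1** A point $w$ is *regular* if $T^{-1}(w)=\{\hat u\}$ and there is a matrix $S$ such that

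$$\sup\{\|u-\hat u-Se\|:u\in T^{-1}(w+e)\}=o(\|e\|)\quad\text{as }e\to0.$$

Monotonicity implies $\operatorname{sym}S\succeq0$.

**Proposition 1** [19], see also [1]. *A maximal monotone mapping that is defined on all of $\mathcal U$ is differentiable in this sense almost everywhere. In particular, under Assumption 1 almost every $w$ is regular.*

The calmness condition of [14] requires $\operatorname{dist}(u,T^{-1}(w))\le\theta\|R(u)\|$ near the solution, where

$$R(u)=\big(x-\operatorname{prox}_{f_w}(x-\nabla h(x)-K^*y),\ y-\operatorname{prox}_{g_w}(y+Kx)\big).$$

Proximal mappings are nonexpansive, so $\|R(u)\|\le\operatorname{dist}(w,T(u))$. Hence $\theta\ge\|S\|$ at a regular point.

### 2.2 Gaussian smoothing and maximal inequalities

Let $H:\mathcal U\to\mathcal U$ be smooth and bounded, with bounded first and second derivatives, and let $\nabla H$ be its Jacobian. For Lipschitz $\varphi$, Gaussian integration by parts gives

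$$\mathbb E[\varphi\operatorname{div}H]=\mathbb E[\varphi\langle\zeta,H\rangle]-\mathbb E\langle\nabla\varphi,H\rangle,\tag{2.1}$$

$$\mathbb E(\langle\zeta,H\rangle-\operatorname{div}H)^2=\mathbb E\|H\|^2+\mathbb E\operatorname{tr}\big((\nabla H)^2\big).\tag{2.2}$$

The Gaussian Poincaré inequality gives $\operatorname{Var}\varphi(\zeta)\le\operatorname{Lip}(\varphi)^2$.

The Ornstein-Uhlenbeck semigroup is $P_t\varphi(z)=\mathbb E\varphi(e^{-t}z+\sqrt{1-e^{-2t}}\,\xi)$. It is a symmetric Markov semigroup for the Gaussian measure, and $\nabla P_t\varphi=e^{-t}P_t\nabla\varphi$.

**Proposition 2** *Let $\varphi\ge0$ be bounded and continuous. The following hold with constants independent of $d$.*

1. (Hopf-Dunford-Schwartz [10, Sect. VIII.7]) $\ \mathbb P\big(\sup_{t>0}t^{-1}\int_0^tP_s\varphi(\zeta)\,ds>\lambda\big)\le C\,\mathbb E\varphi(\zeta)/\lambda$ *for all $\lambda>0$.*
2. (Stein [22, Chap. III]) $\ \mathbb E\big(\sup_{t>0}P_t\varphi(\zeta)\big)^{4/3}\le C\,\mathbb E\varphi(\zeta)^{4/3}$.

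## 3 Linear convergence of Condat-Vu, PDFP and AFBA

### 3.1 A common descent inequality

The methods are applied to (1.2), under the stepsize conditions of [14]:

- **(Ia)** $\tau\sigma L^2+\tau L_h/2<1$ for Condat-Vu;
- **(IIa)** $\tau\sigma L^2<1$ and $\tau L_h<2$ for PDFP and AFBA.

For Condat-Vu put

$$G=\begin{pmatrix}\tau^{-1}I&-K^*\\-K&\sigma^{-1}I\end{pmatrix},\qquad M=G-\operatorname{diag}\big(\tfrac{L_h}2I,\,0\big).$$

For PDFP and AFBA put

$$G=\operatorname{diag}(\tau^{-1}I,\sigma^{-1}I),\qquad M=G-\operatorname{diag}\big(\tfrac{L_h}2I,\,\tau KK^*\big).$$

In each case there are $0<\alpha\le\beta$ with $\alpha^2I\preceq M\preceq G\preceq\beta^2I$. We fix such numbers and set $\chi:=\beta/\alpha$. Finally, let $u^k=(x^k,y^k)$, $v^k=(\bar x^k,y^k)$ and $\|u\|_G^2=\langle u,Gu\rangle$.

**Lemma 1** *Suppose that (1.2) has a saddle point. For each method, all $k\ge0$ and all $w'\in T(u)$,*

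$$2\langle w'-w,v^{k+1}-u\rangle\le\|u^k-u\|_G^2-\|u^{k+1}-u\|_G^2-\|u^k-v^{k+1}\|_M^2.\tag{3.1}$$

*Moreover,*

$$\|u^{k+1}-v^{k+1}\|_G\le\|u^k-v^{k+1}\|_G,\qquad \operatorname{dist}(w,T(v^{k+1}))\le4\beta^2\|u^k-v^{k+1}\|.\tag{3.2}$$

*Proof* By [14, Lemma 2, (3.3)], for $u\in\operatorname{dom}f\times\operatorname{dom}g$ the right side of (3.1) is at least twice

$$f_w(\bar x^{k+1})-f_w(x)+\langle\bar x^{k+1}-x,\nabla h(x)+K^*y\rangle+g_w(y^{k+1})-g_w(y)-\langle y^{k+1}-y,Kx\rangle .$$

By the subgradient inequality, this expression is at least $\langle w'-w,v^{k+1}-u\rangle$.

The first bound in (3.2) is trivial for Condat-Vu. For the other two methods, $\|x^{k+1}-\bar x^{k+1}\|\le\tau L\|y^{k+1}-y^k\|$, and the bound follows from $\tau L^2\le1/\sigma$.

For the second bound, the optimality conditions for $\bar x^{k+1}$ and $y^{k+1}$ show that $T(v^{k+1})-w$ contains

$$\begin{pmatrix}\tau^{-1}(x^k-\bar x^{k+1})-K^*(y^k-y^{k+1})+\nabla h(\bar x^{k+1})-\nabla h(x^k)\\ \sigma^{-1}(y^k-y^{k+1})-\vartheta K(x^k-\bar x^{k+1})\end{pmatrix},$$

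where $\vartheta=1$ for Condat-Vu and $\vartheta=0$ otherwise. Now use $\max\{\tau^{-1},\sigma^{-1},L\}\le\beta^2$ and $L_h\le2\beta^2$. □

Let $\hat u$ be a saddle point, and put

$$r_k:=\|u^k-\hat u\|_G,\qquad \Delta_k:=r_k^2-r_{k+1}^2.$$

Taking $(u,w')=(\hat u,w)$ in (3.1) gives $\Delta_k\ge\|u^k-v^{k+1}\|_M^2\ge0$. Together with (3.2), this yields

$$\|u^k-v^{k+1}\|_G\le\chi\sqrt{\Delta_k},\qquad\|u^k-u^{k+1}\|_G\le2\chi\sqrt{\Delta_k},\qquad\operatorname{dist}(w,T(v^{k+1}))\le4\beta\chi\sqrt{\Delta_k}.\tag{3.3}$$

The first of these bounds implies

$$2\langle G(u^k-\hat u),v^{k+1}-\hat u\rangle\ge r_k^2-\chi^2\Delta_k.\tag{3.4}$$

Expanding the squares in (3.1) about $\hat u$, we also obtain

$$2\langle w'-w,v^{k+1}-u\rangle\le\Delta_k+2\langle G(u^{k+1}-u^k),u-\hat u\rangle\qquad\text{whenever }w'\in T(u).\tag{3.5}$$

From now on, the algorithms enter only through Lemma 1 and the inclusion $v^{k+1}\in\mathcal C$.

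### 3.2 Estimates for the solution mapping

Assumption 1 is in force in this subsection. We first show that the symmetric part of the derivative of a bounded monotone map is integrable and that its skew part is square integrable. The first estimate is a standard use of Gaussian width; see, e.g., Eldan [11]. The second is related to the integrability of the minors of monotone maps in [1].

**Lemma 2** *Let $H:\mathcal U\to\mathcal C$ be smooth and monotone, with bounded first and second derivatives. Then*

$$\mathbb E\operatorname{div}H\le\omega,\qquad\mathbb E\|\operatorname{skw}\nabla H\|_F^2\le27\omega^2.$$

*Proof* After a translation we may assume $0\in\mathcal C$. Then $\|H\|\le D$, and $s(\zeta):=\max_{u\in\mathcal C}\langle\zeta,u\rangle$ is $D$-Lipschitz. Put $b:=\langle\zeta,H\rangle\le s$. By (2.1), $\mathbb E\operatorname{div}H=\mathbb Eb\le\omega$.

Since $\operatorname{sym}\nabla H\succeq0$, we have $\|\operatorname{sym}\nabla H\|_F\le\operatorname{div}H$. Also $\operatorname{tr}((\nabla H)^2)=\|\operatorname{sym}\nabla H\|_F^2-\|\operatorname{skw}\nabla H\|_F^2$. Using (2.2), then $\operatorname{div}H\ge0$, and then (2.1), we get

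$$\begin{aligned}\mathbb E\|\operatorname{skw}\nabla H\|_F^2&\le D^2+\mathbb E(\operatorname{div}H)^2-\mathbb E(b-\operatorname{div}H)^2\\&\le D^2+2\mathbb E[s\operatorname{div}H]-\mathbb Eb^2\\&\le3D^2+\mathbb E[2sb-b^2]\ \le\ 3D^2+\mathbb Es^2.\end{aligned}$$

Finally, $\mathbb Es^2\le\omega^2+D^2$ and $D^2\le2\pi\omega^2$. □

Now let $w=\rho\zeta$, and let $F(z)$ be the element of least norm in $T^{-1}(\rho z)$. This is a monotone Borel map into $\mathcal C$. For $\eta>0$ define

$$c_\eta:=\sqrt{\max\{1-\eta^2,0\}},\qquad\Phi_\eta(z):=\mathbb E_\xi F(c_\eta\zeta+z+\eta\xi),\qquad m_\eta(z):=\operatorname{div}\Phi_\eta(z).$$

Note that $0\le1-c_\eta\le\eta^2$. For fixed $\zeta$, the map $\Phi_\eta$ is smooth and monotone, with values in $\mathcal C$, and

$$\nabla\Phi_\eta(z)=\eta^{-1}\mathbb E_\xi\big[F(c_\eta\zeta+z+\eta\xi)\,\xi^*\big].\tag{3.6}$$

Consequently,

$$0\preceq\operatorname{sym}\nabla\Phi_\eta(z)\preceq m_\eta(z)I,\qquad m_\eta(z)\le\omega/\eta,\qquad\|\nabla\Phi_\eta(z)\|\le D/\eta.\tag{3.7}$$

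The next lemma controls the divergence on a whole ball by its value at one point, with no loss in the dimension.

**Lemma 3** *Let $2\eta\le\bar\eta\le3\eta$ and $Z:=m_{\bar\eta}(0)+W$. Then*

$$\max_{\|z\|\le\eta/2}m_\eta(z)\le36Z,\qquad\|\Phi_\eta(0)-\Phi_{\bar\eta}(0)\|\le36\eta Z.$$

*Proof* Apply the monotonicity of $F$ to the points $c_\eta\zeta+z+\eta\xi$ and $c_{\bar\eta}\zeta+\bar\eta\xi$, and average over $\xi$. By (3.6),

$$(\bar\eta-\eta)\big(\eta m_\eta(z)-\bar\eta m_{\bar\eta}(0)\big)\le\langle\Phi_\eta(z)-\Phi_{\bar\eta}(0),z\rangle+(c_\eta-c_{\bar\eta})W.$$

Let $\bar m$ be the maximum in the statement, and let $e=\Phi_\eta(0)-\Phi_{\bar\eta}(0)$. For $\|z\|\le\eta/2$, (3.7) gives $\langle\Phi_\eta(z)-\Phi_\eta(0),z\rangle\le\eta^2\bar m/4$. Since $c_\eta-c_{\bar\eta}\le\bar\eta^2\le9\eta^2$, it follows that

$$0\le\eta^2m_\eta(z)\le\langle e,z\rangle+\eta^2\bar m/4+9\eta^2Z.$$

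Choosing $z$ of length $\eta/2$ opposite to $e$ gives $\eta\|e\|/2\le\eta^2\bar m/4+9\eta^2Z$. Choosing $z$ to be a maximizer of $m_\eta$ then gives $\bar m\le\bar m/2+18Z$. Both claims follow. □

**Lemma 4** *There are random variables $A(\eta)$, $\eta>0$, and $B$, depending only on $T,\mathcal C,\rho$ and $\zeta$, with the following properties. If $w=\rho\zeta$ is regular, then for all $\eta>0$ and $\|z\|\le\eta/2$,*

$$W\le A(\eta),\quad m_\eta(z)\le A(\eta),\quad\|\Phi_\eta(0)-\hat u\|\le\eta A(\eta),\quad\|\operatorname{skw}\nabla\Phi_\eta(z)\|\le B.\tag{3.8}$$

*For all $\eta,\lambda>0$,*

$$\mathbb EA(\eta)\le C\omega,\qquad\mathbb P\Big(\sup_{\eta>0}A(\eta)>\lambda\Big)\le\frac{C\omega}\lambda,\qquad\mathbb EB^2\le C\omega^2.\tag{3.9}$$

*The derivative $S$ of Definition 1 satisfies $\mathbb E\operatorname{tr}S\le2\omega/\rho$ and $\|\operatorname{skw}S\|\le B/\rho$.*

*Proof* Define

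$$A(\eta):=36\sum_{j\ge0}2^{-j}\big(m_{2^{1-j}\eta}(0)+W\big),\qquad B:=\sup_{\eta>0,\ \|z\|\le\eta/2}\|\operatorname{skw}\nabla\Phi_\eta(z)\|.$$

At a regular point, $\Phi_\eta(0)\to\hat u$ as $\eta\to0$. The third bound in (3.8) follows by applying Lemma 3 to the scales $2^{-j}\eta$ and $2^{1-j}\eta$ and summing over $j\ge1$. The other three bounds are immediate from Lemma 3 and the definitions.

For $t>0$ let $F_t=P_tF$, $a_t=\operatorname{div}F_t$ and $J_t=\operatorname{skw}\nabla F_t$. Lemma 2 applies to $F_t$. If $\eta\le1/2$ and $t=t(\eta)$ is defined by $e^{-t}=c_\eta$, then

$$\Phi_\eta(z)=F_t(\zeta+e^tz),\qquad e^t\le2/\sqrt3.\tag{3.10}$$

*The mean of $A(\eta)$.* We have $\mathbb Em_\eta(0)\le2\omega$, by (3.10) and Lemma 2 when $\eta\le1/2$, and by (3.7) otherwise. Hence $\mathbb EA(\eta)\le288\omega$.

*The tail of $\sup A$.* Let $a^*=\sup_{t>0}t^{-1}\int_0^ta_s(\zeta)\,ds$. For $t_0>0$ we have $0\le a_{s+t_0}\le P_sa_{t_0}$, so

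$$\sup_{t>t_0}\frac1t\int_{t_0}^ta_s\,ds\le\sup_{t>0}\frac1t\int_0^tP_sa_{t_0}\,ds.$$

The left side increases to $a^*$ as $t_0\downarrow0$. Proposition 2(1) and Lemma 2 therefore give $\mathbb P(a^*>\lambda)\le C\omega/\lambda$.

Let $\eta\le1/6$. The function $x\mapsto-\log(1-x)$ is convex and vanishes at zero, so $t(3\eta)\ge2t(2\eta)$. Thus some $s\in[t(2\eta),t(3\eta)]$ satisfies $a_s(\zeta)\le2a^*$. The corresponding $\bar\eta\in[2\eta,3\eta]$ has $m_{\bar\eta}(0)\le4a^*$, and Lemma 3 gives $m_\eta(0)\le36(4a^*+W)$. For $\eta>1/6$ we have $m_\eta(0)\le6\omega$. Hence $\sup_\eta A(\eta)\le C(a^*+W+\omega)$, which proves the tail bound.

*The second moment of $B$.* Scales $\eta>1/2$ contribute at most $2D$, by (3.7). Fix $t_0>0$, and let $\eta\le1/2$ satisfy $t=t(\eta)\ge2t_0$. By (3.10),

$$\operatorname{skw}\nabla\Phi_\eta(z)=e^{t_0}\,\mathbb E_\xi J_{t_0}\big(e^{-(t-t_0)}\zeta+\tilde\eta(\xi+\tilde z)\big),$$

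where $\tilde\eta^2=1-e^{-2(t-t_0)}\ge\eta^2/2$ and $\tilde z=e^{t_0}z/\tilde\eta$. For $\|z\|\le\eta/2$ we have $\|\tilde z\|\le1$.

We remove the shift by Hölder's inequality, as in Wang's Harnack inequality [24]. The density of $\xi+\tilde z$ relative to $\xi$ has $L^3$ norm $e^{\|\tilde z\|^2}\le e$. With $\varphi=\|J_{t_0}\|^{3/2}$, this gives

$$\|\operatorname{skw}\nabla\Phi_\eta(z)\|\le2e\Big(\sup_{s>0}P_s\varphi(\zeta)\Big)^{2/3}.$$

By Proposition 2(2) and Lemma 2, the right side has second moment at most $C\,\mathbb E\|J_{t_0}\|^2\le C\omega^2$. Letting $t_0\downarrow0$ and using monotone convergence proves $\mathbb EB^2\le C\omega^2$.

*The derivative.* At a regular point, $F$ is differentiable at $\zeta$ with derivative $\rho S$. Since $F$ is bounded, $\|F(\zeta+z)-F(\zeta)\|/\|z\|$ is bounded in $z$. Subtracting $F(\zeta)$ inside (3.6) and using dominated convergence, we find $\nabla\Phi_\eta(0)\to\rho S$ as $\eta\to0$. Hence $\rho\|\operatorname{skw}S\|\le B$, and Fatou's lemma gives $\rho\,\mathbb E\operatorname{tr}S\le2\omega$. □

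### 3.3 Linear convergence

The next two lemmas are deterministic. The first gives a local ratio in which only the skew part of $S$ is squared.

**Lemma 5** *Let Assumption 1 hold and let $w$ be regular. Put $a=\|\operatorname{sym}S\|$, $b=\|\operatorname{skw}S\|$ and*

$$\Gamma:=6\chi^2\big(1+4\beta^2a+8\beta^4b^2\big).$$

*Then $r_{k+1}^2\le(1-1/\Gamma)r_k^2$ whenever $r_k$ is sufficiently small.*

*Proof* Put $\lambda=1/(1+8\beta^2a)$, $z=\lambda G(u^k-\hat u)$ and $e=G(u^k-u^{k+1})$. By (3.3),

$$\|z\|\le\lambda\beta r_k,\qquad\|e\|\le2\beta\chi\sqrt{\Delta_k}\le2\beta\chi r_k.$$

Apply (3.5) with $w'=w+z+e/2$ and any $u\in T^{-1}(w')$. Since $u-\hat u=S(z+e/2)+o(r_k)$, we get

$$2\langle z,v^{k+1}-\hat u\rangle+\langle e,v^{k+1}-\hat u\rangle\le\Delta_k+2\langle z-e/2,S(z+e/2)\rangle+o(r_k^2).$$

The cross terms involving $\operatorname{sym}S$ cancel, so

$$\langle z-e/2,S(z+e/2)\rangle=\langle z,Sz\rangle-\tfrac14\langle e,Se\rangle+\langle z,(\operatorname{skw}S)e\rangle\le a\|z\|^2+b\|z\|\|e\|.$$

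Moreover, by (3.3),

$$2\langle e,v^{k+1}-\hat u\rangle=\Delta_k-\|u^k-v^{k+1}\|_G^2+\|u^{k+1}-v^{k+1}\|_G^2\ge(1-\chi^2)\Delta_k.$$

Combining these relations with (3.4) and dividing by $\lambda$ gives

$$r_k^2\le\chi^2(1+1/\lambda)\Delta_k+2a\lambda\beta^2r_k^2+4b\beta^2\chi r_k\sqrt{\Delta_k}+o(r_k^2).$$

The second term on the right is at most $r_k^2/4$. The third is at most $r_k^2/4+16b^2\beta^4\chi^2\Delta_k$. For small $r_k$ we conclude that

$$r_k^2/3\le\chi^2\big(2+8\beta^2a+16\beta^4b^2\big)\Delta_k,$$

which is the claim. □

Far from the solution there is no linear model to use. Instead we test (3.5) along a small copy of the trajectory and sum over many iterations. The sum behaves like a line integral, so the gradient part of the smoothed solution mapping telescopes.

**Lemma 6** *Let Assumption 1 hold and let $w=\rho\zeta$ be regular. Suppose that $r>0$ and that $r/2\le r_k\le r$ for $\ell\ge1$ consecutive indices $k$. Then, for every $\eta$ with $32\le\rho\eta\ell/(\beta r)\le64$,*

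$$\ell\le Q(\eta):=2^{15}\chi^2\Big(1+\frac{\beta^2A(\eta)}\rho+\frac{\beta^4B^2}{\rho^2}\Big).$$

*Proof* We may assume that $\ell\ge8\chi^2$ and that the indices are $0,\dots,\ell-1$. Write $A=A(\eta)$ and $\Psi=\Phi_\eta-\hat u$, and put

$$\lambda:=\frac\eta{2\beta r},\qquad z_k:=\lambda G(u^k-\hat u),\quad0\le k\le\ell.$$

All $z_k$ lie in the ball $\mathcal B=\{z:\|z\|\le\eta/2\}$. By (3.7) and (3.8),

$$|\langle\Psi(sz),z\rangle|\le\|\Psi(0)\|\|z\|+A\|z\|^2\le A\eta^2\qquad(z\in\mathcal B,\ 0\le s\le1).\tag{3.11}$$

Apply (3.5) with $u=F(c_\eta\zeta+z_k+\eta\xi)$ and $w'=\rho(c_\eta\zeta+z_k+\eta\xi)$, and average over $\xi$. By (3.6), the average of $\rho^{-1}\langle w'-w,v^{k+1}-u\rangle$ equals

$$\langle z_k,v^{k+1}-\hat u\rangle-\langle z_k,\Psi(z_k)\rangle-\eta^2m_\eta(z_k)-(1-c_\eta)\langle\zeta,v^{k+1}-\Phi_\eta(z_k)\rangle .$$

Each of the three subtracted terms is at most $A\eta^2$. For the last one, note that $v^{k+1}$ and $\Phi_\eta(z_k)$ lie in $\mathcal C$ and that $W\le A$. Therefore

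$$\rho\langle z_k,v^{k+1}-\hat u\rangle\le\tfrac12\Delta_k+3\rho A\eta^2+\lambda^{-1}\langle z_{k+1}-z_k,\Psi(z_k)\rangle.\tag{3.12}$$

To sum the last term, introduce the potential $\phi(z)=\int_0^1\langle\Psi(sz),z\rangle\,ds$ from the Poincaré lemma. By (3.11), $|\phi|\le A\eta^2$ on $\mathcal B$. Differentiating $\phi$, and using $\Psi(z)=\int_0^1\frac d{ds}(s\Psi(sz))\,ds$, we find

$$\Psi(z)-\nabla\phi(z)=\int_0^12s\,\big(\operatorname{skw}\nabla\Psi(sz)\big)z\,ds.$$

Thus $\|\Psi-\nabla\phi\|\le B\eta/2$ on $\mathcal B$. Since $\Psi$ is monotone,

$$\begin{aligned}\langle z_{k+1}-z_k,\Psi(z_k)\rangle&\le\int_0^1\big\langle z_{k+1}-z_k,\Psi\big(z_k+s(z_{k+1}-z_k)\big)\big\rangle\,ds\\&\le\phi(z_{k+1})-\phi(z_k)+\tfrac12B\eta\|z_{k+1}-z_k\|.\end{aligned}$$

We have $\sum_{k<\ell}\Delta_k\le r^2$. By (3.3) and the Cauchy-Schwarz inequality, $\sum_{k<\ell}\|z_{k+1}-z_k\|\le2\lambda\beta\chi r\sqrt\ell$. By (3.4) and $\ell\ge8\chi^2$,

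$$\sum_{k<\ell}\langle z_k,v^{k+1}-\hat u\rangle\ge\frac{\lambda r^2}2\Big(\frac\ell4-\chi^2\Big)\ge\frac{\eta r\ell}{32\beta}.$$

Summing (3.12) now gives

$$\frac{\rho\eta r\ell}{32\beta}\le\frac{r^2}2+3\rho A\eta^2\ell+4\beta A\eta r+\beta\chi B\eta r\sqrt\ell .$$

Divide by $\rho\eta r\ell/\beta$ and write $\mu=\rho\eta\ell/(\beta r)\in[32,64]$. The result is

$$\frac1{32}\le\frac1{2\mu}+(3\mu+4)\frac{\beta^2A}{\rho\ell}+\frac{\chi\beta^2B}{\rho\sqrt\ell}\le\frac1{64}+\frac{196\beta^2A}{\rho\ell}+\frac{\chi\beta^2B}{\rho\sqrt\ell}.$$

One of the last two terms is at least $1/128$, and in either case $\ell\le Q(\eta)$. □

We can now prove the main result.

**Theorem 1** *Let Assumption 1 hold, let $w\sim\mathcal N(0,\rho^2I)$, and apply Condat-Vu under (Ia), or PDFP or AFBA under (IIa), to (1.2). Put*

$$\Lambda:=\chi\Big(1+\frac{\beta^2\omega}\rho\Big).$$

*Almost surely, (1.2) has a unique saddle point $\hat u$. There are random variables $\Gamma$, $N$ and $N_\varepsilon$ $(\varepsilon>0)$, which do not depend on the starting point, such that the following hold almost surely.*

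**(1)** *For every $u^0\in\mathcal U$ and all sufficiently large $k$,*

$$\|u^{k+1}-\hat u\|_G\le\sqrt{1-1/\Gamma}\;\|u^k-\hat u\|_G,\qquad\text{and}\qquad\mathbb E\Gamma\le C\Lambda^2.$$

**(2)** *For every $u^0\in\mathcal U$ and all $k\ge0$,*

$$\|u^{k+N}-\hat u\|_G\le\tfrac12\|u^k-\hat u\|_G,\qquad\text{and}\qquad\mathbb P(N>t)\le\frac{C\Lambda^2}t\quad(t>0).$$

*In particular, $\|u^k-\hat u\|_G\le2^{1-k/N}\|u^0-\hat u\|_G$.*

**(3)** *For every $u^0\in\mathcal C$, some $k\le N_\varepsilon$ satisfies $\operatorname{dist}(w,T(v^{k+1}))\le\varepsilon$, and*

$$\mathbb EN_\varepsilon\le C\Lambda^2\log\Big(2+\frac{\chi\beta^2D}\varepsilon\Big).$$

*Proof* By Proposition 1, $w=\rho\zeta$ is almost surely regular. We begin with (2).

Put $N=1+\lfloor\sup_\eta Q(\eta)\rfloor$. The tail bound follows from (3.9) and Markov's inequality. If $r_{k+N}>r_k/2$, then Lemma 6 applies with $r=r_k$ and $\ell=N$. It gives $N\le\sup_\eta Q(\eta)$, a contradiction.

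By (2), $r_k\to0$. Hence (1) follows from Lemma 5, the inequality $\|\operatorname{sym}S\|\le\operatorname{tr}S$, and Lemma 4.

For (3), put $\bar r=\beta D\ge r_0$ and $\tilde\varepsilon=\varepsilon/(4\beta\chi)$. Let $k_\varepsilon$ be the first $k$ with $\operatorname{dist}(w,T(v^{k+1}))\le\varepsilon$. It is finite because $\Delta_k\to0$. By (3.3),

$$r_k^2\ge\Delta_k>\tilde\varepsilon^2\qquad(k<k_\varepsilon).$$

If $\tilde\varepsilon\ge\bar r$, we may take $N_\varepsilon=0$. Otherwise, split the indices $k<k_\varepsilon$ into the blocks

$$I_j=\{k<k_\varepsilon:\ 2^{-j-1}\bar r<r_k\le2^{-j}\bar r\},\qquad\ell_j=|I_j|,\qquad j\ge0.$$

Each block consists of consecutive indices, and summing $\Delta_k$ over it gives $\ell_j\tilde\varepsilon^2\le(2^{-j}\bar r)^2$. For each nonempty block, let $\eta_j$ be the integer power of two such that

$$32\le\frac{\rho\eta_j\ell_j}{\beta\,2^{-j}\bar r}<64.\tag{3.13}$$

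Since $\tilde\varepsilon^2/\bar r\le2^{-j}\bar r/\ell_j\le\bar r$, every $\eta_j$ belongs to the set $\mathcal H$ of integer powers of two in

$$\big[\,32\beta\tilde\varepsilon^2/(\rho\bar r),\ 64\beta\bar r/\rho\,\big).$$

This set is deterministic and has at most $2+2\log_2(\bar r/\tilde\varepsilon)$ elements.

Fix $\eta\in\mathcal H$ that occurs among the $\eta_j$, and let $j_0$ be the least $j$ with $\eta_j=\eta$. By (3.13) and Lemma 6,

$$\sum_{j:\,\eta_j=\eta}\ell_j\le\frac{64\beta\bar r}{\rho\eta}\sum_{j\ge j_0}2^{-j}\le4\ell_{j_0}\le4Q(\eta).$$

Hence $k_\varepsilon\le N_\varepsilon:=4\sum_{\eta\in\mathcal H}Q(\eta)$. Finally, $\mathbb EQ(\eta)\le C\Lambda^2$ for each fixed $\eta$ by (3.9), and $\bar r/\tilde\varepsilon=4\chi\beta^2D/\varepsilon$. □

Part (3) does not come from integrating the tail in part (2), since that integral diverges. It uses the fact that each smoothing scale is charged only once.

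A bounded domain can be replaced by a bound on the solution.

**Corollary 1** *Drop the boundedness requirement in Assumption 1. Fix $D_0>0$, and let $E$ be the event that (1.2) has a saddle point of norm at most $D_0$. Then the conclusions of Theorem 1 hold almost surely on $E$, for all starting points with $\|u^0\|\le D_0$, with $\omega$ replaced by $9\chi D_0\sqrt d$ and $D$ by $17\chi D_0$.*

*Proof* On $E$ we have $r_k\le2\beta D_0$. Hence $\|u^k-\hat u\|\le2\chi D_0$ and $\|u^k-v^{k+1}\|\le\sqrt{\Delta_k}/\alpha\le2\chi D_0$. All $u^k$ and $v^k$ therefore have norm at most $5\chi D_0$.

Add to $f$ and $g$ the indicator functions of the balls of radius $6\chi D_0$ about the origin. If $E$ is nonempty, the new functions are proper. On $E$, the iterates and their residuals are unchanged, because every proximal point computed lies in the interior of the corresponding ball. The point $\hat u$ is still a saddle point, and uniqueness for the truncated problem implies uniqueness for (1.2), whose solution set is convex. Now apply Theorem 1 with $\mathcal C$ equal to the product of the two balls. □

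## 4 Applications to some convex models

### 4.1 Matrix games

Let $f$ and $g$ be the indicator functions of the unit simplices in $\mathbb R^n$ and $\mathbb R^m$, and let $h=0$. We use the noise model of [2], in which the payoff matrix itself is perturbed: $K=K_0+\rho_0Z$, where $K_0$ is arbitrary and $Z$ has independent standard Gaussian entries.

**Corollary 2** *Fix $\bar L>0$ and take $\tau=\sigma=1/(2\bar L)$. On the event $\|K\|\le\bar L$, the number of iterations that any of the three methods needs, from any pair of mixed strategies, to reach duality gap $\varepsilon$ is bounded by a random variable of mean at most*

$$C\Big(1+\frac{\bar L^2(m+n)\log(m+n)}{\rho_0^2}\Big)\log\Big(2+\frac{\bar L}\varepsilon\Big).$$

*Proof* Let $\mathcal Ew=q\mathbf 1_n^*-\mathbf 1_mp^*$, so that $\|\mathcal Ew\|_F\le\sqrt{m+n}\,\|w\|$. If $w\sim\mathcal N(0,\rho^2I)$ with $\rho=\rho_0/\sqrt{m+n}$, the covariance of $\mathcal Ew$ is at most $\rho_0^2I$. We can therefore realize $K$ as $\tilde K+\mathcal Ew$, with $\tilde K$ Gaussian and independent of $w$.

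The normal cones of a simplex are invariant under adding multiples of $\mathbf 1$. Hence the KKT operators of the two games satisfy $T_K=T_{\tilde K}-w$. Condition on $\tilde K$. On the event $\|K\|\le\bar L$, the iterates satisfy Lemma 1 with $T=T_{\tilde K}$, $\alpha^2=\bar L$ and $\beta^2=3\bar L$. Here $G$ and $M$ may depend on $w$. This is harmless, because Lemma 6 is deterministic and $Q(\eta)$ involves them only through $\alpha$ and $\beta$.

The proof of Theorem 1(3) thus applies, with $\omega\le2\sqrt{2\log(m+n)}$ and $D\le2$. The duality gap at $v^{k+1}$ is at most $D$ times its KKT residual. □

For $\bar L=\|K_0\|+2\rho_0(\sqrt m+\sqrt n)$, the standard norm bound for Gaussian matrices shows that the event has probability at least $1-e^{-(m+n)/2}$. For comparison, the bounds in [2] concern other methods, hold with high probability, and have unoptimized polynomial factors.

### 4.2 Conic programs

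Take $f(x)=\langle c,x\rangle+\delta_{\mathcal K}(x)$ for a closed convex cone $\mathcal K$, together with $h=0$ and $g(y)=\langle b,y\rangle$. Then (1.2) is the Lagrangian form of

$$\min\{\langle c-p,x\rangle:\ Kx=b-q,\ x\in\mathcal K\}.$$

The tilt is noise in the cost and the right-hand side, and $K$ is arbitrary. Let $\tau=\sigma=1/(2L)$ and start at the origin. On the event that a primal-dual solution of norm at most $D_0$ exists, Corollary 1 bounds the number of iterations to residual $\varepsilon$ by a random variable of mean

$$O\big((1+L^2D_0^2d/\rho^2)\log(2+LD_0/\varepsilon)\big).$$

No facial condition on $\mathcal K$ is needed.

### 4.3 TV-$\ell_2$ image restoration

In the box-constrained model with isotropic total variation on $n$ pixels, $\operatorname{dom}f=[0,1]^n$ and $\operatorname{dom}g$ is a product of $n$ unit discs. The latter set is not polyhedral, so calmness cannot be inferred from polyhedrality. Theorem 1 applies for every blur operator, with

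$$\omega=n/\sqrt{2\pi}+n\sqrt{\pi/2}\le2n.$$

The perturbed model has the extra term $-\langle p,x\rangle$, and $Kx+q$ replaces the discrete gradient $Kx$. Noise in the observed image alone is not covered.

## 5 Lower bounds

We first explain why the calmness modulus cannot give Theorem 1. Let $\mathcal X=\mathcal Y=\mathbb R$, $K=0$, $h=0$ and $g=\delta_{[-1,1]}$.

Take $f(x)=x^4/4+\delta_{[-1,1]}(x)$. For $0<|p|<1$ the primal solution is $p^{1/3}$, so $\theta\ge|p|^{-2/3}/3$ and $\mathbb E\theta^2=\infty$. The ratio in [14, Theorem 2] therefore has an inverse gap of infinite mean, in contrast with Theorem 1(1). At $p=0$ the iterates satisfy $x^k=x^{k+1}+\tau(x^{k+1})^3$ and converge sublinearly, so the exceptional null set cannot be removed.

Next take $f(x)=x^2/(2s)+\delta_{[-1,1]}(x)$ with $s\ge2/\rho$. Then $\theta\ge s$ whenever $|p|<1/s$, which has probability at least $2/(3\rho s)$. At confidence $1-\nu$, a bound on $\theta^2$ that is valid for all problems must therefore be at least of order $\nu^{-2}$, whereas Theorem 1(2) gives $\nu^{-1}$.

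We now show that Theorem 1 is sharp. Consider

$$\mathcal X=\mathcal Y=\mathbb R^n,\qquad f=g=\delta_{[-1,1]^n},\qquad h=0,\qquad K=\kappa\mathbf 1\mathbf 1^*,\qquad\tau=\sigma=\tfrac12.\tag{5.1}$$

If $\kappa n\le1$, we may take $\alpha=1$ and $\beta=\sqrt3$. Since $\omega=2n\sqrt{2/\pi}$, we have $\Lambda^2\le Cn^2/\rho^2$ for $\rho\le1$.

**Theorem 2** *Let $n\ge1$, $0<\rho\le1$ and $t\ge36n^2/\rho^2$, and take $\kappa=t^{-1/2}$ in (5.1). For each of the three methods, any random variables $\Gamma$, $N$ and $N_\varepsilon$ that have the convergence properties in Theorem 1 for all starting points in $\mathcal C=[-1,1]^{2n}$ satisfy*

$$\mathbb E\Gamma\ge\frac{n^2}{25\rho^2},\qquad\mathbb P(N>t)\ge\frac{n^2}{100\rho^2t},\qquad\liminf_{\varepsilon\downarrow0}\frac{\mathbb EN_\varepsilon}{\log_2(1/\varepsilon)}\ge\frac{n^2}{25\rho^2}.$$

*Proof* Note that $\kappa\le\rho/(6n)$. Choose indices $i,j$ and signs $(s_l)_{l\ne i}$, $(s'_l)_{l\ne j}$ whose sums $\Sigma,\Sigma'$ have absolute value at most $2\sqrt n$. Consider the event

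$$|p_i/\kappa-\Sigma'|<1,\quad s_l(p_l-p_i)>0\ \ (l\ne i),\qquad|q_j/\kappa+\Sigma|<1,\quad s'_l(q_l-q_j)>0\ \ (l\ne j).\tag{5.2}$$

On this event the KKT conditions hold at the point with

$$\hat x_i=-q_j/\kappa-\Sigma,\quad\hat x_l=s_l\ \ (l\ne i),\qquad\hat y_j=p_i/\kappa-\Sigma',\quad\hat y_l=s'_l\ \ (l\ne j).$$

The coordinates $\hat x_i$ and $\hat y_j$ lie in $(-1,1)$, and all other coordinates have nonzero multipliers. The saddle point is almost surely unique, so the events (5.2) are disjoint up to null sets. Let $E$ be their union.

*The probability of $E$.* The variable $p_i$ is confined to an interval of length $2\kappa$, on which $|p_i|\le3\kappa\sqrt n\le\rho/(2\sqrt n)$. Its density there is at least $1/(3\rho)$. Given $p_i$, each condition $s_l(p_l-p_i)>0$ has probability $(1-s_l\gamma)/2$, for some $\gamma$ with $|\gamma|\le1/(2\sqrt n)$. Since $1-x\ge4^{-x}$ on $[0,1/2]$, these conditions hold together with probability at least

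$$2^{1-n}(1-\gamma^2)^{n/2}(1-|\gamma|)^{|\Sigma|}\ge2^{1-n}4^{-9/8}\ge2^{1-n}/5.$$

The same bounds hold for $q$, which is independent of $p$. By Chebyshev's inequality, at least three quarters of the $2^{n-1}$ sign patterns on each side are admissible. Hence

$$\mathbb P(E)\ge n^2\Big(\frac34\cdot\frac{2\kappa}{3\rho}\cdot\frac15\Big)^2=\frac{n^2}{100\rho^2t}.\tag{5.3}$$

*The iterates on $E$.* Start at $\hat u$ with its coordinate $x_i$ displaced by a small nonzero amount. While the iterates stay near $\hat u$, the nonzero multipliers keep $\bar x_l^k=s_l$ for $l\ne i$ and $y_l^k=s'_l$ for $l\ne j$. With $\mu=\kappa/2$, the error $e^k=(x_i^k-\hat x_i,\ y_j^k-\hat y_j)$ is then multiplied at each step by

$$\begin{pmatrix}1&-\mu\\\mu&1-2\mu^2\end{pmatrix}\ \text{for (I)},\qquad\begin{pmatrix}1-\mu^2&-\mu(1-\mu^2)\\\mu&1-\mu^2\end{pmatrix}\ \text{for (II) and (III)}.$$

Both matrices have trace $2(1-\mu^2)$ and determinant $1-\mu^2$. Each is therefore similar to a rotation multiplied by $\sqrt{1-\mu^2}$. For AFBA, the remaining coordinates satisfy $x_l^{k+1}=s_l-\mu(y_j^{k+1}-y_j^k)$, so they also stay close to $s_l$. By induction, a small enough displacement keeps the whole orbit near $\hat u$. Thus, for some $c>0$,

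$$r_k\ge\|e^k\|\ge c\,(1-\mu^2)^{k/2}\ge c\,2^{-k/(4t)},$$

where we used $\mu^2=1/(4t)$. It follows that $\Gamma\ge4t$ and $N\ge4t$ on $E$.

The two free coordinates also give

$$\operatorname{dist}(w,T(v^{k+1}))\ge\kappa\,\big\|(\bar x_i^{k+1}-\hat x_i,\ y_j^{k+1}-\hat y_j)\big\|,$$

and the vector on the right is a fixed invertible linear image of $e^k$. Hence $\liminf_{\varepsilon\downarrow0}N_\varepsilon/\log_2(1/\varepsilon)\ge4t$ on $E$. The three claims follow from (5.3) and Fatou's lemma. □

In (5.1) we have $D^2=8n$, while $\omega^2$ is of order $n^2$. So the Gaussian width in Theorem 1 cannot be replaced by the diameter.

## 6 Conclusions

For Gaussian tilts of a saddle point problem with bounded domain, we have determined the worst-case order of the local Q-linear ratio, the global halving time and the expected iteration count of Condat-Vu, PDFP and AFBA. No calmness assumption is made, and the dimension enters only through the Gaussian width. The gain over bounds quadratic in the calmness modulus comes from separating two parts of the solution mapping. Its symmetric part is integrable and enters the bounds linearly, and its skew part is square integrable and enters them quadratically.

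Our one-step ratio is local, and our global contraction is over $N$ steps. We do not know whether a one-step ratio valid for all $k\ge0$ obeys the tail bound of Theorem 1(2). We have also not determined the optimal dependence on $\chi$.

## References

1. Alberti, G., Ambrosio, L.: A geometrical approach to monotone functions in $\mathbb R^n$. Math. Z. **230**, 259–316 (1999)
2. Anagnostides, I., Sandholm, T.: Convergence of $\log(1/\epsilon)$ for gradient-based algorithms in zero-sum games without the condition number: a smoothed analysis. arXiv:2410.21636 (2024)
3. Applegate, D., Hinder, O., Lu, H., Lubin, M.: Faster first-order primal-dual methods for linear programming using restarts and sharpness. Math. Program. **201**, 133–184 (2023)
4. Areces, F., Duchi, J.C., Sommers, M.: Random tilts to find stationary points in stochastic convex optimization. arXiv:2609.17798 (2026)
5. Chambolle, A., Pock, T.: A first-order primal-dual algorithm for convex problems with applications to imaging. J. Math. Imaging Vis. **40**, 120–145 (2011)
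6. Chen, P., Huang, J., Zhang, X.: A primal-dual fixed point algorithm for minimization of the sum of three convex separable functions. Fixed Point Theory Appl. **2016**, 1–18 (2016)
7. Condat, L.: A primal-dual splitting method for convex optimization involving Lipschitzian, proximable and linear composite terms. J. Optim. Theory Appl. **158**, 460–479 (2013)
8. Cortild, D., Cartis, C.: From worst-case to smoothed complexity in continuous optimization. arXiv:2611.14282 (2026)
9. Ding, L., Lu, H., Yang, J.: On the local linear convergence of operator splitting methods for conic programming. arXiv:2608.16054 (2026)
10. Dunford, N., Schwartz, J.T.: Linear Operators, Part I. Interscience, New York (1958)
11. Eldan, R.: Gaussian-width gradient complexity, reverse log-Sobolev inequalities and nonlinear large deviations. arXiv:1612.04346 (2016)
12. Fercoq, O.: Quadratic error bound of the smoothed gap and the restarted averaged primal-dual hybrid gradient. Open J. Math. Optim. **4** (2023)
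13. Friedlander, M.P.: Smoothed analysis of stability radii over 0/1 polytopes. arXiv:2611.01584 (2026)
14. Jiang, F., Wu, Z., Cai, X., Zhang, H.: Unified linear convergence of first-order primal-dual algorithms for saddle point problems. Optim. Lett. **16**, 1675–1700 (2022)
15. Jiang, X.: Local linear convergence of the primal-dual hybrid gradient algorithm for semidefinite programming. arXiv:2607.08035 (2026)
16. Khanin, K., Zhang, K.: Hyperbolicity of minimizers and regularity of viscosity solutions for random Hamilton-Jacobi equations. arXiv:1201.3381 (2012)
17. Latafat, P., Patrinos, P.: Asymmetric forward-backward-adjoint splitting for solving monotone inclusions involving three operators. Comput. Optim. Appl. **68**, 57–93 (2017)
18. Li, Y., Yan, M.: On the improved conditions for some primal-dual algorithms. arXiv:2201.00139 (2022)
19. Mignot, F.: Contrôle dans les inéquations variationelles elliptiques. J. Funct. Anal. **22**, 130–185 (1976)
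20. Rockafellar, R.T.: Monotone operators and the proximal point algorithm. SIAM J. Control Optim. **14**, 877–898 (1976)
21. Spielman, D.A., Teng, S.-H.: Smoothed analysis of algorithms: why the simplex algorithm usually takes polynomial time. J. ACM **51**, 385–463 (2004)
22. Stein, E.M.: Topics in Harmonic Analysis Related to the Littlewood-Paley Theory. Princeton University Press, Princeton (1970)
23. Vũ, B.C.: A splitting algorithm for dual monotone inclusions involving cocoercive operators. Adv. Comput. Math. **38**, 667–681 (2013)
24. Wang, F.-Y.: Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. Probab. Theory Relat. Fields **109**, 417–424 (1997)
25. Xiong, Z.: High-probability polynomial-time complexity of restarted PDHG for linear programming. arXiv:2501.00728 (2025)
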